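# Greedy vaccine allocation with the optimal approximation factor when supply arrives over many periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Keithley, Choudhuri, Adhikari and Pemmaraju model vaccine allocation as maximizing a monotone function $g:\mathbb Z_+^K\to\mathbb R$ subject to one budget $D$. Their main theorem gives the approximation factor $1-e^{-\alpha}$, where $\alpha$ is the submodularity ratio of $g$. We extend this guarantee to a supply that arrives over $T$ periods, on a known schedule, with unused vaccine carried forward. The single budget then becomes $T$ nested budgets.

For every monotone $g$ with $g(\mathbf 0)=0$ and **every** $T$, a deterministic algorithm achieves the factor $1-e^{-\alpha}-\varepsilon$ with $K\cdot D^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ evaluations of $g$. Here $D$ is the total supply, and the exponent depends on neither $T$ nor $\alpha$. To our knowledge this is new even for submodular set functions. For fixed $T$, a second algorithm removes the loss of $\varepsilon$.

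In the value-oracle model, no algorithm polynomial in $K$ and $D$ improves on $1-e^{-\alpha}$ by a constant. We also show that coming close to this factor for all $T$ requires $D^{\Omega(1)}$ evaluations, so the pseudo-polynomial dependence on $D$ is necessary.

## Author summary

Vaccine is delivered over weeks or months. A dose can be stored for later, but it cannot be used before it arrives. Existing guarantees for greedy allocation across subpopulations treat the supply as one stock that is available at the start. We prove that essentially the same guarantee is attainable for any delivery schedule known in advance. As in the earlier work, we assume that more vaccine never worsens the objective, and the guarantee depends on how close the objective is to having diminishing returns. Our results are theoretical, and the algorithms are too slow for practical use in their present form.

## Introduction

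Keithley et al. [1] study the allocation of $D$ vaccine bundles among the subpopulations of a metapopulation model. Building on work on integer lattice functions [2–4], they show that greedy completion of enumerated partial allocations achieves the factor $1-e^{-\alpha(g)}$ with $O(K^4D^5)$ queries (their Theorem 9(a)). All vaccine in their model is available at the outset. They name allocation over time, as further supply arrives, as a direction for future work.

With deliveries over time, the vaccine used up to each period must not exceed the vaccine delivered up to that period. These are nested knapsack constraints, and their number $T$ is part of the input. For linear objectives this is the multiperiod knapsack problem, which has a fully polynomial approximation scheme [5].

For monotone submodular set functions, the factor $1-1/e$ is known for one knapsack [6–8], most recently with a quadratic number of queries [9]. The factor $1-1/e-\varepsilon$ is known for a constant number of knapsacks [10, 11], with a running-time exponent that grows with that number. Contention resolution [12] handles arbitrarily many path constraints, including nested ones, but it gives a smaller constant and restricts item sizes. For objectives that are not submodular, Ye et al. [13] analyze greedy algorithms under several constraints, and Zhang et al. [14] obtain $1-e^{-\alpha}$, up to a small loss, under partition constraints. We know of no earlier algorithm that approaches the optimal factor for an unbounded number of nested budgets, even when $\alpha=1$.

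Our main result, Theorem 5(a), provides one. The obstacle is that enumerating a few large allocations in every period takes time exponential in $T$. We overcome it with a structural lemma. After discarding a part of small value, any solution fits one of polynomially many *plans*, and the list of plans depends only on $D$ and $\varepsilon$. A plan divides the supply into $O_\varepsilon(\log D)$ windows that can be filled independently. To prove the lemma, we split the solution into classes by Graham's list-scheduling rule [15]. Deleting any one class then frees enough supply, in every period at once, to round the window lengths to short descriptions.

Several other ingredients come from earlier work. Replacing one knapsack by polynomially many partition constraints is an idea of Gupta, Nagarajan and Ravi [16]. Our procedure for filling a plan is a form of continuous greedy [17]. It treats large items fractionally and small items integrally, as Ene and Nguyen do [18], and it keeps one distribution per window so that rounding loses nothing, as in [14].

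Two further results complete the picture. Theorem 5(b) gives exactly $1-e^{-\alpha}$ for fixed $T$, by adapting the two-guess analysis of [7, 8]. At $T=1$ it recovers the factor of [1] with $O(K^3D^5)$ queries. Theorem 3 shows that the factor is optimal, and that for general $T$ a polynomial dependence on $D$ cannot be avoided.

## Materials and methods

### Background

**Notation.** Let $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$, and let $\mathbf e_k$ be the $k$th unit vector. For a set function $f$, write $f(X\mid A)=f(A\cup X)-f(A)$. We omit the braces around single elements. A *query* is one evaluation of the objective.

**Submodularity ratio.** Throughout, $g:\mathbb Z_+^K\to\mathbb R$ is monotone and $g(\mathbf 0)=0$.

**Definition 1** [1, 3]. *The submodularity ratio $\alpha(g)$ is the largest $\alpha\in[0,1]$ such that*
$$g(\mathbf y+\mathbf e_k)-g(\mathbf y)\ \ge\ \alpha\,\bigl(g(\mathbf x+\mathbf e_k)-g(\mathbf x)\bigr)$$
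*for all $k\in[K]$ and all $\mathbf y\le\mathbf x$ with $y_k=x_k$.*

This definition does not require diminishing returns within a coordinate.

Call a monotone set function $f$ with $f(\emptyset)=0$ *$\alpha$-diminishing* if $f(v\mid A)\ge\alpha f(v\mid B)$ for all elements $v$ and all $A\subseteq B$. Adding the elements of a set $X$ one at a time gives two consequences:
$$f(X\mid A)\ge\alpha f(X\mid B)\qquad\text{if }A\subseteq B,\tag{1}$$
$$\sum_{o\in X}f(o\mid A_o)\ge\alpha f(X\mid B)\qquad\text{if }A_o\subseteq B\text{ for all }o\in X.\tag{2}$$

### Problem formulations

Each coordinate $k$ belongs to a period $\tau(k)\in[T]$. In the vaccine application, a coordinate is a pair consisting of a subpopulation and a period. The integer $D_t$ is the number of bundles delivered by period $t$. Thus $0\le D_1\le\dots\le D_T=D$, and we assume $D\ge2$.

> **Multiperiod Allocation.** Given $\tau$, $D_1,\dots,D_T$ and a value oracle for $g$, maximize $g(\mathbf x)$ over $\mathbf x\in\mathbb Z_+^K$ subject to
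> $$\sum_{k:\ \tau(k)\le t}x_k\le D_t\qquad\text{for all }t\in[T].$$

We write $OPT$ for the optimal value. The problem in [1] is the case $T=1$.

**Items.** An *item* is a pair $v=(k,s)\in[K]\times[D]$. It has cost $c(v)=s$, period $\tau(v)=\tau(k)$, and cap $d(v)=D_{\tau(k)}$. For a set $S$ of items, let $c(S)$ be its total cost and let $S[t]$ consist of its items of period at most $t$. Call $S$ *feasible* if $c(S[t])\le D_t$ for every $t$.

Let $\mathbf x(S)$ be the coordinatewise maximum of the vectors $s\mathbf e_k$ with $(k,s)\in S$, where $\mathbf x(\emptyset)=\mathbf 0$. Put $f(S)=g(\mathbf x(S))$. If $S$ is feasible, so is $\mathbf x(S)$. The positive coordinates of an optimal allocation give a feasible set $O$ with $f(O)=OPT$. It therefore suffices to maximize $f$ over feasible sets.

**Lemma 2.** *(a) The function $f$ is $\alpha(g)$-diminishing.*

*(b) Let $h$ be an $\alpha$-diminishing function on subsets of $[K]$, and let $c_1,\dots,c_K$ be positive integers. Then $g(\mathbf x)=h(\{k:x_k\ge c_k\})$ is monotone and has $\alpha(g)\ge\alpha$.*

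**Proof.** (a) Let $v=(k,s)$ and $A\subseteq B$. Let $\mathbf y^j$ and $\mathbf x^j$ be $\mathbf x(A)$ and $\mathbf x(B)$, respectively, with coordinate $k$ set to $j$. Since $\mathbf x(A)\le \mathbf x(B)$, monotonicity and Definition 1 give
$$f(v\mid A)=\sum_{\mathbf x(A)_k\le j<s}\bigl(g(\mathbf y^{j+1})-g(\mathbf y^j)\bigr)\ \ge\ \alpha(g)\sum_{\mathbf x(B)_k\le j<s}\bigl(g(\mathbf x^{j+1})-g(\mathbf x^j)\bigr)=\alpha(g)f(v\mid B).$$

(b) Monotonicity is clear. Both increments in Definition 1 vanish unless $x_k=y_k=c_k-1$. In that case they are the marginal values of $k$ under $h$ at two nested sets. ∎

By part (b), Multiperiod Allocation contains the problem of maximizing an $\alpha$-diminishing set function under nested budgets with integer costs.

### Hardness of Multiperiod Allocation

We first establish what an algorithm can hope to achieve. The proof uses planted sets, as in [19, 20], and the smoothing of a symmetric function, as in [21]. Part (a) below is a routine adaptation of the bounds in [19, 20] to Definition 1.

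**Theorem 3.** *Fix $\alpha\in(0,1]$ and $\varepsilon>0$, and put*
$$\rho=1-e^{-\alpha},\qquad \rho^-=\rho-\frac{\alpha\rho^2}{4(\alpha+\sinh\alpha)}.$$
*There is $c_0>0$ such that each of the following holds for infinitely many $D$. Algorithms may be randomized and may query infeasible allocations, but must return a feasible one.*

*(a) For every algorithm making at most $e^{c_0D}$ queries, there is an instance with $\alpha(g)\ge\alpha$, $T=1$ and $K=O(D)$ on which its expected value is at most $(\rho+\varepsilon)OPT$.*

*(b) For every algorithm making at most $D^{c_0}$ queries, there is an instance with $\alpha(g)\ge\alpha$, $T=O(\log D)$ and $K=O(\log^2D)$ on which its expected value is at most $(\rho^-+\varepsilon)OPT$.*

For $\alpha=1$ we have $\rho^-<0.587$, whereas $\rho>0.632$.

**Proof.** By Lemma 2(b), it suffices to construct set functions with integer costs. Fix a small $\delta\le1/3$ with $1/\delta$ an integer, and an even integer $N\ge2\ln(1/\delta)/(\alpha\delta)$. Let $m$ be a large multiple of $1/\delta$, and put $q=1-\alpha/m$.

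A *panel* is a set consisting of $m$ disjoint blocks of $N$ elements each. A *transversal* $P$ contains one element of each block. For a subset $S$ of the panel, let $z=(|S\cap P|-\delta m)_+$ and define
$$h_P(S)=\min\Bigl\{1-q^{|S|-z}\Bigl(1-\frac zm\Bigr),\ 1-\delta\Bigr\},\qquad h_0(S)=\min\{1-q^{|S|},\ 1-\delta\}.$$
Since $0\le e^{-\alpha/m}-q\le1/(2m^2)$ and $1/m\le\delta$, we have
$$h_0(S)\le1-e^{-\alpha|S|/m}+\delta\qquad\text{whenever }|S|\le2m.\tag{3}$$

**Lemma 4.** *The function $h_P$ is $\alpha$-diminishing, and $h_P(P)=1-\delta$. For a fixed set $S$ and a uniformly random transversal $P$,*
$$\Pr[h_P(S)\ne h_0(S)]\le e^{-\delta m/6}.$$

**Proof of Lemma 4.** Put $j=|S|-z$. Adding a new element $v$ increases exactly one of $j$ and $z$ by one. It increases $z$ precisely when $v\in P$ and $|S\cap P|\ge\delta m$. Before truncation at $1-\delta$, the gain is $q^j/m$ in that case, and $\alpha q^j(1-z/m)/m$ otherwise.

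Each of these expressions is nonincreasing in $S$. As $S$ grows, an element can only switch from the second expression to the first, and only if $z=0$ at the smaller set. The untruncated function is therefore $\alpha$-diminishing. Truncation replaces each gain by its minimum with a nonnegative, nonincreasing function of $S$, which preserves the property.

At $S=P$, the untruncated value is $1-\delta q^{\delta m}\ge1-\delta$.

Bernoulli's inequality gives $1-z/m\le q^z$, so $h_P\ge h_0$. If $|S|\ge\delta mN/2$, then $q^{|S|}\le\delta$ and both functions equal $1-\delta$. Otherwise $|S\cap P|$ is a sum of independent Bernoulli variables with mean below $\delta m/2$. By the Chernoff bound, $z=0$ except with probability at most $e^{-\delta m/6}$. ∎

In both parts we construct a random objective and a fixed reference function that agree on any fixed set except with probability $e^{-\Omega(m)}$. Fix the algorithm's random bits and run it on the reference function. If it makes at most $e^{c_1m}$ queries, for a small constant $c_1>0$, a union bound shows that with probability $1-o(1)$ the two functions agree on all of these queries and on the output. The algorithm then returns the same set for the true objective. Hence its expected ratio on the random instance is at most
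$$\frac{\text{largest reference value of a feasible set}}{\text{lower bound on }OPT}+o(1).\tag{4}$$
Some instance in the support does no better than this average.

*Part (a).* Use one panel, unit costs, budget $D=m$, objective $h_P$ and reference $h_0$. By (3) and Lemma 4, the fraction in (4) is at most $(\rho+\delta)/(1-\delta)$. Take $\delta$ small.

*Part (b): the instance.* Let $T=2m$ and $C=1+1/\delta$. Period $t$ receives $mC^t$ bundles, so $D_t\le(1+\delta)mC^t$ and $\log D=\Theta(m)$.

Take panels $U_0,U_1,\dots,U_{2m}$, which contain $K=O(m^2)$ elements in total. For $t\ge1$, the elements of $U_t$ have period $t$ and cost $C^t$. Half of the $i$th block of $U_0$ has period $2i-1$, and the other half has period $2i$. An element of $U_0$ with period $t$ costs $mC^t$.

Choose independent uniform transversals $P_0,\dots,P_{2m}$. Let $I$ be the set of periods that contain no element of $P_0$. Thus $I$ contains one period of each pair $\{2i-1,2i\}$, chosen uniformly and independently. Define
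$$a(S)=\frac1m\sum_{t\in I}h_{P_t}(S\cap U_t),\qquad b(S)=\frac1m\sum_{t\in[2m]\setminus I}h_{P_t}(S\cap U_t).$$
For $a,b\in[0,1]$, put $s=(a+b)/2$, $y=(a-b)/2$ and
$$\Phi(a,b)=2s-s^2+(|y|-\delta)_+^2 .$$
With $\omega=\alpha/(\alpha+\sinh\alpha)$, the objective is
$$H(S)=\omega\,\Phi(a(S),b(S))+(1-\omega)\,h_{P_0}(S\cap U_0).$$

*The objective is $\alpha$-diminishing.* The partial derivatives of $\Phi$ are $1-s\pm\chi(y)$, where $\chi(y)=\operatorname{sign}(y)(|y|-\delta)_+$. They are nonnegative because $s+|y|\le1$. They are nonincreasing in both $a$ and $b$ because $\chi$ is 1-Lipschitz.

Let $A\subseteq B$. Suppose an element of $U_t$, with $t\in I$, raises $a(B)$ by $\Delta$. By Lemma 4 it raises $a(A)$ by at least $\alpha\Delta$. Its gain in $\Phi$ at $A$ is therefore at least
$$\alpha\int_0^\Delta\partial_a\Phi\bigl(a(A)+\alpha r,\,b(A)\bigr)\,dr\ \ge\ \alpha\int_0^\Delta\partial_a\Phi\bigl(a(B)+r,\,b(B)\bigr)\,dr,$$
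and the right side is $\alpha$ times its gain at $B$. The case $t\in[2m]\setminus I$ is symmetric, and Lemma 4 covers the elements of $U_0$.

*The optimum.* The set $P_0\cup\bigcup_{t\in I}P_t$ uses exactly the delivery of each period, so it is feasible. Since $\Phi(1-\delta,0)\ge(1-\delta)^2$, we obtain $OPT\ge1-2\delta$.

*The reference function.* Put $s_0(S)=\frac1{2m}\sum_{t=1}^{2m}h_0(S\cap U_t)$ and
$$H_0(S)=\omega\bigl(2s_0(S)-s_0(S)^2\bigr)+(1-\omega)h_0(S\cap U_0).$$
For a fixed $S$, we have $H(S)=H_0(S)$ unless $h_{P_t}$ and $h_0$ disagree on some $S\cap U_t$, or
$$\Bigl|\sum_{i=1}^m\pm\bigl(h_0(S\cap U_{2i-1})-h_0(S\cap U_{2i})\bigr)\Bigr|>2\delta m,$$
where the signs are the independent fair signs determined by $I$. By Lemma 4 and Hoeffding's inequality, the total probability of these events is at most $(2m+1)e^{-\delta m/6}+2e^{-2\delta^2m}$.

*Feasible sets have small reference value.* Let $S$ be feasible. In each period $t$, one of two cases holds:

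- $S$ has no element of $U_0$ in period $t$, and at most $(1+\delta)m$ elements of $U_t$;
- $S$ has exactly one element of $U_0$ in period $t$, and at most $\delta m$ elements of $U_t$.

Let $\theta$ be the fraction of periods in the first case. By (3), $s_0(S)\le\theta\rho+2\delta$. Also $|S\cap U_0|=2m(1-\theta)$. Hence $H_0(S)\le\psi(\theta)+4\delta$, where
$$\psi(\theta)=\omega(2\theta\rho-\theta^2\rho^2)+(1-\omega)\bigl(1-e^{-2\alpha(1-\theta)}\bigr).$$
The function $\psi$ is concave, and
$$\psi'(1/2)=2e^{-\alpha}\bigl(\omega\sinh\alpha-(1-\omega)\alpha\bigr)=0.$$
Its maximum is therefore $\psi(1/2)=\rho-\omega\rho^2/4=\rho^-$.

The fraction in (4) is thus at most $(\rho^-+4\delta)/(1-2\delta)$. Take $\delta$ small, and then take $c_0$ small enough that $D^{c_0}\le e^{c_1m}$. ∎

### Algorithmic approach and analysis

We present two deterministic algorithms. Neither needs to know $\alpha(g)$.

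1. **WindowGreedy** tries every plan in a fixed list and fills the windows of each plan greedily. Its query bound is independent of $T$.
2. **PacedGreedy** enumerates a few items and a budget for each period. It then runs greedy in all periods at the same relative pace. It is polynomial for fixed $T$.

### Greedy algorithm descriptions

**Plans.** Fix an integer $M\ge2$. A *plan* is a sequence of *windows*. Each window $w$ has a length $L_w>0$ and is either a *single* or a *pool*. Its *end* $E_w$ is the total length of the windows up to and including $w$. An item $v$ is *eligible* for $w$ if
$$E_w<d(v)+1\qquad\text{and}\qquad c(v)\le\begin{cases}L_w&\text{if $w$ is a single,}\\ L_w/M^2&\text{if $w$ is a pool.}\end{cases}$$
A set *fits* the plan if it is a union of sets $S_w$ of items eligible for $w$, with $|S_w|\le1$ for each single and $c(S_w)\le L_w$ for each pool.

Every set $S$ that fits a plan is feasible. Indeed, the items of $S[t]$ lie in windows that end before $D_t+1$. So the integer $c(S[t])$ is at most $D_t$.

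**The list of plans.** Put
$$\eta=\frac1{4M},\qquad\lambda_p=(1+\eta)^p,\qquad\sigma_p=\frac{\eta\lambda_p}{4},\qquad\Pi=1+\lfloor\log_{1+\eta}D\rfloor=O(M\log D).$$
A *regular* plan consists of phases $p=0,\dots,\Pi-1$. Phase $p$ starts with one pool, whose length is a positive integer multiple of $\sigma_p$. This is followed by at most $5M^3$ singles, whose lengths are positive integer multiples of $\sigma_p/(5M^3)$.

The *code* of a regular plan lists these integer multipliers in binary. Each multiplier is followed by a comma, or by a semicolon if it is the last of its phase. Let $\mathcal P$ be the list of regular plans whose codes have length at most
$$\Lambda=\Bigl\lceil\Pi(1+5M^3)\bigl(2+\log_2(100M^4)\bigr)+M\log_2(D+1)\Bigr\rceil=O(M^4\log M\log D).$$
Codes use four symbols, so $|\mathcal P|\le4^{\Lambda+1}=D^{O(M^4\log M)}$.

**WindowGreedy description.** For a given plan, the algorithm maintains a set $S$ of items chosen for pools. It also maintains a row of $M$ entries for each single. Let $J_w$ be independent uniform elements of $[M]$, one for each single $w$. Let $R$ be the random set consisting of $S$ and, for each single $w$, entry $J_w$ of its row unless that entry is blank. All expectations are computed exactly, by enumerating the values of the $J_w$.

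> **Algorithm 1: WindowGreedy$(\varepsilon)$**
>
> Set $M=\lceil3/\varepsilon\rceil$. For each plan in $\mathcal P$:
>
> 1. Start with $S=\emptyset$ and all entries blank.
> 2. For each round $r=1,\dots,M$, visit every window $w$ that has an eligible item.
>    - If $w$ is a single, fill entry $r$ of its row with an eligible item that maximizes the resulting $\mathbb Ef(R)$.
>    - If $w$ is a pool, start with charge $0$. While the charge is below $(1/M-1/M^2)L_w$, choose an eligible $v$ maximizing $\mathbb Ef(v\mid R)/c(v)$, add $v$ to $S$, and add $c(v)$ to the charge.
> 3. Record the best outcome of $R$.
>
> Return $\mathbf x(R)$ for the best recorded set $R$.

In both algorithms an item may be chosen again, in which case it is charged again. A pool is charged at most $L_w/M$ in each round, so every outcome of $R$ fits the plan.

**PacedGreedy description.** Let $\ell=4T-2$. A *guess* consists of a sequence $Y=(y_1,\dots,y_\ell)$ of distinct items and nonnegative integers $b_t,m_t$ for $t\in[T]$. We require
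$$c(Y[t])+\sum_{t'\le t}(b_{t'}+m_{t'})\le D_t\quad\text{for all }t,\qquad\text{with equality for }t=T.\tag{5}$$
Write $Y_i=\{y_1,\dots,y_i\}$. An item $v$ of period $t$ is *admissible* if $c(v)\le m_t$ and
$$f(v\mid Y_{i-1})\le f(y_i\mid Y_{i-1})\qquad\text{for all }i\in[\ell].\tag{6}$$
Period $t$ is *active* if $b_t>0$ and it has an admissible item.

> **Algorithm 2: PacedGreedy**
>
> Record every feasible set of at most $\ell$ items. Then, for each guess:
>
> 1. Set $S=Y$, and give each active period a clock set to $0$.
> 2. While some clock is below $1$, take a period $t$ whose clock is smallest. Add to $S$ an admissible item $v$ of period $t$ maximizing $f(v\mid S)/c(v)$, and advance that clock by $c(v)/b_t$.
> 3. Record $S$.
>
> Return $\mathbf x(S)$ for the best recorded set $S$.

Period $t$ spends at most $b_t+m_t$ in step 2, so (5) makes every recorded set feasible.

### Approximation guarantees

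**Theorem 5.** *Consider any instance of Multiperiod Allocation in which $g$ is monotone and $g(\mathbf 0)=0$.*

*(a) For every $T$ and every $\varepsilon\in(0,1/2]$, WindowGreedy returns a feasible $\hat{\mathbf x}$ with*
$$g(\hat{\mathbf x})\ge\bigl(1-e^{-\alpha(g)}-\varepsilon\bigr)\,OPT.$$
*It makes $K\cdot D^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ queries, where the implied constant is absolute. For fixed $\varepsilon$, its running time is polynomial in $K$, $T$ and $D$.*

*(b) PacedGreedy returns a feasible $\hat{\mathbf x}$ with*
$$g(\hat{\mathbf x})\ge\bigl(1-e^{-\alpha(g)}\bigr)\,OPT.$$
*For fixed $T$, it makes $O(K^{4T-1}D^{6T-1})$ queries.*

Part (a) rests on two lemmas. The first does not involve the objective at all.

**Lemma 6.** *Every feasible set $O$ can be partitioned into classes $O_1,\dots,O_M$ such that, for every $j\in[M]$, the set $O\setminus O_j$ fits a plan in $\mathcal P$.*

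**Lemma 7.** *If a set $Q$ fits a plan, then the set that WindowGreedy records for this plan has value at least*
$$\Bigl(1-e^{-\alpha(g)}-\frac3{2M}\Bigr)f(Q).$$

The proofs of both lemmas and of Theorem 5 are in the Supporting information below. Table 1 compares the guarantees.

**Table 1. Guarantees for monotone objectives.**

| Algorithm | Objective | Budgets | Factor | Queries |
|---|---|---|---|---|
| 3-EnumGreedy [1] | lattice, ratio $\alpha$ | one | $1-e^{-\alpha}$ | $O(K^4D^5)$ |
| Kulik et al. [10] | submodular set function | fixed number, not necessarily nested | $1-1/e-\varepsilon$ | exponent grows with the number of budgets |
| PacedGreedy | lattice, ratio $\alpha$ | fixed $T$, nested | $1-e^{-\alpha}$ | $O(K^{4T-1}D^{6T-1})$ |
| WindowGreedy | lattice, ratio $\alpha$ | any $T$, nested | $1-e^{-\alpha}-\varepsilon$ | $K\cdot D^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ |

## Results

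We record two consequences of the theorems.

**Vaccination schedules.** Consider $n$ subpopulations and $T$ delivery periods, so that $K=nT$. Let $g$ be the number of cases averted, or the reduction in peak infections, under a given disease model. If $g$ is monotone, then for fixed $\varepsilon$ Theorem 5(a) finds a schedule within $1-e^{-\alpha(g)}-\varepsilon$ of the best one. The number of simulations is linear in $nT$ and polynomial in the total supply.

**Submodular multiperiod knapsack.** Take $\alpha=1$ and apply Lemma 2(b). The instances built in Theorem 3(b) are set-function instances, so both theorems apply.

**Corollary 8.** *Consider maximizing a normalized monotone submodular function on $n$ elements, with positive integer costs, subject to any number of nested budgets of size at most $D$. For fixed $\varepsilon>0$, a deterministic $(1-1/e-\varepsilon)$-approximation can be computed in time polynomial in $n$ and $D$. No algorithm making a number of value queries polynomial in $n$ and $\log D$ guarantees the factor $0.587$.*

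For one knapsack, the factor $1-1/e$ is attainable with a query count independent of the costs [6–9]. With many nested budgets, Corollary 8 shows that the magnitude of the costs affects the attainable factor.

## Discussion

The guarantee of [1] survives, up to an arbitrarily small loss, when a single stock of vaccine is replaced by an arbitrary delivery schedule. Theorem 3 shows that the factor cannot be raised by a constant, and that the dependence on $D$ cannot be made subpolynomial.

The results have several limits. As in [1], monotonicity is an assumption, and the guarantee is informative only when $\alpha(g)$ is not too small. We establish neither property for a particular epidemic model. The delivery schedule must be known in advance. The lower bounds concern general value oracles, so they do not exclude algorithms that exploit the equations of a disease model. The exponent in Theorem 5(a) is large, and we report no experiments.

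Two questions remain open. Can the exponent of $D$ be made independent of $\varepsilon$? Is the exact factor $1-e^{-\alpha(g)}$ attainable for unbounded $T$ in time polynomial in $K$ and $D$?

## Supporting information

Throughout, $\alpha=\alpha(g)$, and $f$ is $\alpha$-diminishing by Lemma 2(a). We may assume $\alpha>0$, since the approximation bounds are otherwise trivial.

### A. Proof of Lemma 6

**The classes.** List the items of $O$ as $o_1,\dots,o_n$ in nondecreasing order of period. Put $c_i=c(o_i)$ and $C_i=c_1+\dots+c_i$. Feasibility gives $C_i\le d(o_i)$.

Give each of the $M$ classes a counter, initially $1$. For $i=1,\dots,n$, place $o_i$ in a class whose counter is smallest. Let $a_i$ be the value of that counter, and then increase the counter by $c_i$. We use three facts.

**Observation 1.** We have $1\le a_1\le\dots\le a_n\le D$. The smallest counter never decreases, and $a_i\le1+C_{i-1}\le D$.

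**Observation 2.** For every $i$, each class contains items of total cost at least $a_i-1$ among $o_1,\dots,o_{i-1}$. This holds because every counter is at least $a_i$ when $o_i$ is placed.

**Observation 3.** We have
$$\sum_{i=1}^n\log_2\Bigl(1+\frac{c_i}{a_i}\Bigr)\le M\log_2(D+1).$$
Within one class, the product of the factors $(a_i+c_i)/a_i$ telescopes to the final counter, which is at most $D+1$.

**The phases.** Assign $o_i$ to the phase $p$ with $\lambda_p\le a_i<\lambda_{p+1}$. By Observation 1, we have $0\le p<\Pi$, and the phase is nondecreasing in $i$. Call an item of phase $p$ *small* if its cost is at most $\sigma_p/M^2$, and *large* otherwise.

Consider the items of one class in phase $p$. Apart from the last one, they have total cost less than $\lambda_{p+1}-\lambda_p=4\sigma_p$. So the small ones cost at most $5\sigma_p$ in total, and there are at most $4M^2+1\le5M^2$ large ones. Summing over the classes gives:
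$$\text{phase $p$ has small items of total cost at most $5M\sigma_p$, and at most $5M^3$ large items.}\tag{7}$$

**The plan.** Fix $j$, and call the items of $O\setminus O_j$ *retained*. For each phase $p$, create the following windows in order.

- One pool holds the retained small items of the phase. Its length is the least positive multiple of $\sigma_p$ that is at least their total cost.
- One single holds each retained large item of the phase, in order of index. Its length is the item's cost rounded up to a multiple of $\sigma_p/(5M^3)$.

By (7), this plan is regular. The cost conditions for eligibility hold by construction. It remains to check the window ends and the length of the code.

**Window ends.** The total length of phase $p$ exceeds the cost of its contents by at most $2\sigma_p$. The pool contributes at most $\sigma_p$ to this excess, and the singles together contribute at most $\sigma_p$. The total excess in phases $0,\dots,p$ is thus at most
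$$2\sum_{p'=0}^p\sigma_{p'}=\frac{\lambda_{p+1}-1}2<\frac9{16}\lambda_p,$$
where we used $\eta\le1/8$.

Let a retained item $o_i$ of phase $p$ lie in window $w$. Every item in a window up to and including $w$ either has index at most $i$ or is a small item of phase $p$. By Observation 2, the retained items of index at most $i$ cost at most $C_i-(a_i-1)$. By (7), the small items of phase $p$ cost at most $5M\sigma_p=\frac5{16}\lambda_p$. Since $\lambda_p\le a_i$, we obtain
$$E_w\le C_i-(a_i-1)+\frac5{16}\lambda_p+\frac9{16}\lambda_p<C_i+1\le d(o_i)+1.$$
Hence $o_i$ is eligible for $w$, and $O\setminus O_j$ fits the plan.

**Code length.** A multiplier $z$ takes at most $2+\log_2z$ symbols, including its separator. By (7), the multiplier of a pool is at most $5M$. Since $\sigma_p=\lambda_p/(16M)$ and $a_i<\frac98\lambda_p$, the multiplier of the single holding $o_i$ is
$$\Bigl\lceil\frac{80M^4c_i}{\lambda_p}\Bigr\rceil\le100M^4\Bigl(1+\frac{c_i}{a_i}\Bigr).$$
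There are at most $\Pi(1+5M^3)$ windows. By Observation 3, the code has length at most $\Lambda$, so the plan belongs to $\mathcal P$. ∎

### B. Proof of Lemma 7

Write $Q=\bigcup_wQ_w$ as in the definition of fitting. Use the same variables $J_w$ throughout the run. Then, for each outcome of these variables, the set $R$ only grows. Let $R_r$ be this set at the end of round $r$, and put $F_r=\mathbb Ef(R_r)$ and $F_0=0$.

Fix a round $r$, and define
$$\Gamma_w=\mathbb E\,f\Bigl(Q_w\Bigm|R_r\cup\bigcup_{w'<w}Q_{w'}\Bigr)\ge0.$$
Telescoping and monotonicity give
$$\sum_w\Gamma_w=\mathbb Ef(R_r\cup Q)-F_r\ge f(Q)-F_r.\tag{8}$$
Let $\kappa=\alpha(1/M-1/M^2)$. We claim that the visit to window $w$ in round $r$ increases $\mathbb Ef(R)$ by at least $\kappa\Gamma_w$. This is clear if $Q_w$ is empty, since no step decreases $\mathbb Ef(R)$.

*Singles.* Let $Q_w=\{o\}$. Let $R^{-w}$ be the current random set, formed without using the row of $w$. It is independent of $J_w$ and is contained in $R_r$. Entry $r$ of the row is still blank, so filling it with $o$ would increase $\mathbb Ef(R)$ by exactly $\frac1M\mathbb Ef(o\mid R^{-w})$. By (1), this is at least $\alpha\Gamma_w/M\ge\kappa\Gamma_w$. The chosen item does at least as well.

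*Pools.* At every step of the visit we have $R\subseteq R_r$. So (2) gives
$$\sum_{o\in Q_w}\mathbb Ef(o\mid R)\ge\alpha\Gamma_w.$$
All items of $Q_w$ are eligible, and $c(Q_w)\le L_w$. The chosen item therefore gains at least $\alpha\Gamma_w/L_w$ per unit of cost. The total charge is at least $(1/M-1/M^2)L_w$, which proves the claim.

Summing over windows and using (8) gives $F_r-F_{r-1}\ge\kappa\,(f(Q)-F_r)$. Equivalently,
$$f(Q)-F_r\le\frac{f(Q)-F_{r-1}}{1+\kappa}.$$
Hence $F_M\ge\bigl(1-(1+\kappa)^{-M}\bigr)f(Q)$. Moreover,
$$M\ln(1+\kappa)\ge M\kappa-\frac{M\kappa^2}2\ge\alpha-\frac3{2M}.$$
The function $e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$, so $(1+\kappa)^{-M}\le e^{-\alpha}+\frac3{2M}$. Finally, the best outcome of $R_M$ has value at least $F_M$. ∎

### C. Proof of Theorem 5(a)

Apply Lemma 6 to an optimal set $O$. By (1),
$$\sum_{j=1}^Mf(O_j\mid O\setminus O_j)\le\frac1\alpha\sum_{j=1}^Mf(O_j\mid O_1\cup\dots\cup O_{j-1})=\frac{OPT}\alpha.$$
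So for some $j$, the set $Q=O\setminus O_j$ satisfies
$$\Bigl(1-\frac1{\alpha M}\Bigr)OPT\le f(Q)\le OPT.$$
This set fits a plan in $\mathcal P$. By Lemma 7 and the inequality $1-e^{-\alpha}\le\alpha$, the output has value at least
$$(1-e^{-\alpha})f(Q)-\frac{3\,OPT}{2M}\ \ge\ \Bigl(1-e^{-\alpha}-\frac5{2M}\Bigr)OPT\ \ge\ (1-e^{-\alpha}-\varepsilon)\,OPT.$$

It remains to count queries. There are $D^{O(M^4\log M)}$ plans. Each has at most $5M^3\Pi$ singles, so one expectation takes at most $M^{5M^3\Pi}=D^{O(M^4\log M)}$ queries.

A plan requires at most $5M^4\Pi$ selections for singles. It requires at most $D$ selections for pools, because each selection is charged at least $1$ and the pools with an eligible item have total length below $D+1$. Each selection examines at most $KD$ items.

The total is $K\cdot D^{O(M^4\log M)}$ queries, with $M=\lceil3/\varepsilon\rceil$. All other operations take polynomial time for fixed $M$. ∎

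### D. Proof of Theorem 5(b)

If an optimal set $O$ has at most $\ell$ items, it is recorded. Otherwise, choose $y_i$ successively to maximize $f(o\mid Y_{i-1})$ over $o\in O\setminus Y_{i-1}$. Every item of $O\setminus Y$ then satisfies (6).

Put $\mu=f(Y)/(\alpha\ell)$. For every item $v$ satisfying (6) and every $B\supseteq Y$,
$$f(v\mid B)\le\frac1\alpha\min_{i\in[\ell]}f(y_i\mid Y_{i-1})\le\mu.\tag{9}$$

**The guess.** For each period $t$, remove a costliest item of that period from $O\setminus Y$, and let $m_t$ be its cost. If there is no such item, let $m_t=0$. Let $Q_t$ be the set of remaining items of period $t$, and put $b_t=c(Q_t)$. Finally, increase $b_T$ until equality holds in (5) for $t=T$.

This is a valid guess, and all items of $Q=\bigcup_tQ_t$ are admissible. At most $T$ items were removed, so (9) gives
$$f(Y\cup Q)\ge OPT-T\mu.\tag{10}$$

**The run.** Suppose an item $v$ of period $t$ is selected when the clock of that period reads $\theta_0$. Say that this selection is *running* during $[\theta_0,\theta_0+c(v)/b_t)$, and spread its marginal gain uniformly over this interval. Let $G(\theta)$ be $f(Y)$ plus the total gain accrued by time $\theta$. Then $G$ is continuous and piecewise linear, $G(0)=f(Y)$, and the recorded set has value at least $G(1)$.

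Fix $\theta\in(0,1)$ that is not an endpoint of any of these intervals. Each active period has exactly one running selection. Selections are made in nondecreasing order of starting time. Let $B$ be the set $S$ just before the last selection that starts by time $\theta$; that selection is running. If no period is active, then $Q$ is empty and we take $B=Y$.

Among the selections made before that last one, at most $T-1$ are still running, and the others have accrued their whole gain. By (9),
$$f(B)\le G(\theta)+(T-1)\mu.\tag{11}$$

The running selection $v$ of period $t$ was made at some set $A_t\subseteq B$. Since $b_t\ge c(Q_t)$, the greedy rule shows that it accrues gain at the rate
$$b_t\,\frac{f(v\mid A_t)}{c(v)}\ge\sum_{o\in Q_t}f(o\mid A_t).$$
Every period with $Q_t\ne\emptyset$ is active. Summing over periods and applying (2), (10) and (11), we get
$$G'(\theta)\ge\alpha\bigl(f(Y\cup Q)-f(B)\bigr)\ge\alpha\bigl(OPT-(2T-1)\mu-G(\theta)\bigr).$$
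Since $\ell=4T-2$, we have $(2T-1)\mu=f(Y)/(2\alpha)$. Integrating over $[0,1]$ gives
$$G(1)\ge(1-e^{-\alpha})\,OPT+\Bigl(e^{-\alpha}-\frac{1-e^{-\alpha}}{2\alpha}\Bigr)f(Y).$$
The last coefficient is nonnegative, because $e^\alpha-1\le2\alpha$ on $[0,1]$. This proves the approximation bound.

**Queries.** There are at most $(KD)^{4T-2}$ choices of $Y$. For each of them, the equality in (5) leaves at most $D^{2T-1}$ choices of the integers $b_t,m_t$. Each run, including the test (6), uses $O(KD^2)$ queries. For fixed $T$, the total is $O(K^{4T-1}D^{6T-1})$, which also covers the sets recorded at the start. ∎
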